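# Existence and Nonexistence of Measurable Pointbased Characterizations of Linear Suboptimality for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich characterized linear suboptimality for programs constrained by $0\in f(x,y)+Q(y)$ through the coderivative of $Q$, assuming that the variables are finite-dimensional and that $\nabla_xf$ is surjective. We determine how far this result can be extended if the coderivative is replaced by *any* countable list of measurable quantities that depend only on the germ of $Q$. In separable Asplund spaces, for $C^1$ mappings $f$ with a prescribed nonzero partial derivative $\nabla_xf$ at the reference point, such a characterization exists for all smooth costs if and only if this derivative is surjective. It exists for all Lipschitzian costs if and only if, in addition, $Q$ acts between finite-dimensional spaces. In Hilbert spaces the same holds when $Q$ ranges over Lipschitzian gradients of strongly convex functions. We also give a one-parameter family of programs, with smooth convex lower-level constraints in $\mathbb R^4$, for which the possible sets of linearly suboptimal parameters are exactly the $G_\delta$ subsets of $[0,1]$.

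**Key words.** variational analysis – generalized differentiation – equilibrium constraints – linear suboptimality – pointbased conditions – zero-one law

**Mathematics Subject Classification:** 90C30, 49J52, 49J53, 03E15

## 1 Introduction

Dual necessary optimality conditions become sufficient once optimality is suitably weakened. Kruger [8] established this for a neighborhood notion of stationarity, called *linear subextremality* in [10]. His criterion is *fuzzy*: it compares normals to two sets at pairs of points near the reference one. Mordukhovich [10, 11] sought *pointbased* criteria, in which each ingredient of the problem is differentiated separately at the reference point. In [11] he obtained them for mathematical programs with equilibrium constraints (MPECs), in particular for

$$\text{minimize }\varphi(x,y)\quad\text{subject to}\quad 0\in f(x,y)+Q(y).\tag{1.1}$$

Suppose that the variables are finite-dimensional, the cost $\varphi$ is Lipschitzian, the *base* $f$ is smooth with $\nabla_xf$ surjective, and the *field* $Q$ has closed graph. By [11, Theorem 4.4], a feasible point is then linearly suboptimal exactly when

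$$-\nabla f^*z^*\in\partial\varphi+\{0\}\times D^*Q(z^*)\quad\text{for some }z^*,\tag{1.2}$$

where all derivatives are taken at that point. For the fields $\partial(\psi\circ g)$ and $\partial\psi\circ g$, the criteria of [11] also require surjectivity of $\nabla g$.

Can these assumptions be removed? Fuzzy criteria hold in Asplund spaces and continue to be refined [2, 3]. Exact coderivative formulas without surjectivity are available for structured constraints [4], and so are sharper necessary conditions for MPECs [5]. On the negative side, many rules of the limiting calculus fail in infinite dimensions [1].

A counterexample to one formula, however, leaves room for a better generalized derivative. For instance, the function $-\|\cdot\|$ on $\ell^2$ has zero in its basic subdifferential at the origin without being linearly suboptimal there. This defect disappears when weak limits are replaced by norm limits.

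We prove impossibility results that apply to all measurable local constructions at once. A criterion may examine the germ of $Q$ through countably many measurable yes/no tests. It may use $\varphi$ and $f$ in full and combine this information in any way. No calculus rules, closedness or invariance properties are required. For separable Asplund spaces and $C^1$ bases with a fixed nonzero derivative $A=\nabla_xf$, the outcome is as follows.

| Costs | A pointbased characterization exists if and only if |
|---|---|
| $C^1$ | $A$ is surjective |
| Lipschitzian | $A$ is surjective and $Q$ acts between finite-dimensional spaces |

The existence assertions are short extensions of [11]. The nonexistence assertions are the main contribution, and we know of no earlier results of this kind for linear suboptimality. The same method shows that, in finite dimensions, the surjectivity of a nonzero $\nabla g$ cannot be weakened. It also shows that *linear subminimality*, the stronger notion studied in [10], has no pointbased characterization even under the assumptions of [11, Theorem 5.1]. None of this excludes criteria for smaller classes of fields, such as polyhedral or normally regular ones.

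Our use of the zero-one law follows the classical proof that equality modulo finite sets has no complete Borel invariant in a Polish space; see [6]. The work lies in realizing this obstruction by well-behaved MPECs.

Section 2 collects the tools. Section 3 defines pointbased characterizations, proves a general obstruction to their existence, and applies it to set systems. Section 4 treats general MPECs, and Section 5 treats those with subdifferential fields.

Throughout, all spaces are nonzero separable Asplund spaces, so their duals are separable. The closed unit ball is $\mathbb B$. The reference point is always the origin, and costs are Lipschitzian near it.

## 2 Tools of Variational Analysis

For a closed set $\Omega\subset E$ and $w\in\Omega$, the *Fréchet normal cone* $\widehat N(w;\Omega)$ consists of all $w^*\in E^*$ with $\langle w^*,w'-w\rangle\le o(\|w'-w\|)$ for $w'\in\Omega$. The *Fréchet subdifferential* is
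$$\widehat\partial\varphi(u):=\{u^*\mid (u^*,-1)\in\widehat N((u,\varphi(u));\operatorname{epi}\varphi)\}.$$
Weak\* sequential limits of these objects, as the base point tends to $0$, form the *basic* cone $N(0;\Omega)$ and subdifferential $\partial\varphi(0)$. The corresponding sets of norm limits are denoted by $N_s(0;\Omega)$ and $\partial_s\varphi(0)$. The coderivative is
$$D^*Q(0,0)(z^*):=\{y^*\mid(y^*,-z^*)\in N(0;\operatorname{gph}Q)\}.$$

Put $\vartheta(\Omega_1,\Omega_2):=\sup\{\nu\ge0\mid\nu\mathbb B\subset\Omega_1-\Omega_2\}$. Two sets containing $0$ are *linearly subextremal* around $0$ if
$$\liminf_{\Omega_i\ni w_i\to0,\ r\downarrow0}\ r^{-1}\,\vartheta\big((\Omega_1-w_1)\cap r\mathbb B,\ (\Omega_2-w_2)\cap r\mathbb B\big)=0.$$
Following [11], the origin is *linearly suboptimal* for $(\varphi,\Omega)$ if $\operatorname{epi}\varphi$ and $\Omega\times\{\varphi(0)\}$ are linearly subextremal around $(0,\varphi(0))$. For an MPEC, $\Omega$ is the feasible set.

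We use two known facts.

**(F1)** Locally closed sets $\Omega_1,\Omega_2$ are linearly subextremal around $0$ if and only if there are $w_{in}\to0$ in $\Omega_i$ and $w_{in}^*\in\widehat N(w_{in};\Omega_i)$ with $\|w_{1n}^*\|+\|w_{2n}^*\|=1$ and $\|w_{1n}^*+w_{2n}^*\|\to0$. See [8] and [2, Theorem 2].

**(F2)** If $\Psi$ is $C^1$, $\Psi(w)\in\Omega$, and $\nabla\Psi(w)$ is surjective, then $\widehat N(w;\Psi^{-1}(\Omega))=\nabla\Psi(w)^*\widehat N(\Psi(w);\Omega)$. See [9, Corollary 1.15].

**Lemma 2.1 (fuzzy criterion).** *The origin is linearly suboptimal for $(\varphi,\Omega)$ if and only if there are $u_n\to0$, $w_n\to0$ in $\Omega$, $u_n^*\in\widehat\partial\varphi(u_n)$ and $w_n^*\in\widehat N(w_n;\Omega)$ with $\|u_n^*+w_n^*\|\to0$.*

**Proof.** Near the reference point, the nonzero Fréchet normals to $\operatorname{epi}\varphi$ are the vectors $\lambda(u^*,-1)$ with $\lambda>0$ and $u^*\in\widehat\partial\varphi(u)$. These subgradients are uniformly bounded. The normal cones to $\Omega\times\{\varphi(0)\}$ are $\widehat N(w;\Omega)\times\mathbb R$. In (F1) both norms tend to $1/2$, so the factors $\lambda$ stay away from zero and we may divide by them. Conversely, normalize the pairs $(u_n^*,-1)$, $(w_n^*,1)$. △

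**Lemma 2.2 (sublinear costs).** *Let $\varphi$ be continuous and sublinear.*

(i) *If points $w_n\to0$ locally minimize some functionals $u_n^*\in\partial\varphi(0)$ over $\Omega$, then the origin is linearly suboptimal.*

(ii) *Suppose that, for some $c>0$, every $w\in\Omega$ near $0$ is a limit of points $w'\in\Omega\setminus\{w\}$ with $\varphi(w'-w)\le-c\|w'-w\|$. Then the origin is not linearly suboptimal.*

(iii) *Let the spaces be finite-dimensional, let $\varphi$ be linear, and let $\Omega=\operatorname{gph}S$, where $S$ is locally Lipschitzian with $S(0)=0$. Then the origin is linearly suboptimal if and only if $0\in\partial j(0)$ for the reduced cost $j(x):=\varphi(x,S(x))$.*

**Proof.** For (i), take $u_n=0$ and $w_n^*=-u_n^*$ in Lemma 2.1.

In (ii), every subgradient $u^*$ of $\varphi$ satisfies $u^*\le\varphi$. For $w^*\in\widehat N(w;\Omega)$ we get $\langle u^*+w^*,w'-w\rangle\le(-c+o(1))\|w'-w\|$. Hence $\|u^*+w^*\|\ge c$.

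In (iii), Lemma 2.1 reads $-\nabla\varphi\in N(0;\operatorname{gph}S)$. Now apply the formula $D^*S(0)(y^*)=\partial\langle y^*,S\rangle(0)$ from [12, Proposition 9.24]. △

## 3 Pointbased Characterizations and the Zero-One Law

Let $\mathcal F(E)$ be the family of closed subsets of $E$ containing $0$. Equip it with the Effros $\sigma$-algebra, generated by the sets $\{\Omega\mid\Omega\cap O\ne\emptyset\}$ with $O$ open. This is the usual measurable structure of set-valued analysis, and it is standard Borel [7, Section 12].

**Definition 3.1 (pointbased characterizations).** *A* POINTBASED TEST *is a universally measurable set $\mathcal T\subset\mathcal F(E)$ such that any two sets coinciding near $0$ either both belong to $\mathcal T$ ("pass") or both do not.*

*Consider problems specified by a set $\Omega$ from a subclass of $\mathcal F(E)$ and by remaining data $d$ from a class $\mathcal D$. They admit a* POINTBASED CHARACTERIZATION *of linear suboptimality if there are countably many pointbased tests with the following property. Whenever $\Omega$ and $\Omega'$ pass the same tests and $d\in\mathcal D$, the origin is linearly suboptimal for $(d,\Omega)$ if and only if it is so for $(d,\Omega')$.*

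For (1.1), the tested set is $\operatorname{gph}Q$ and $d=(\varphi,f)$. We use the same terminology for other local properties.

A standard Borel space is separated by countably many Borel sets. The definition therefore covers every countable list of Borel constructions that depend only on the germ and take values in such spaces. The values may be closed sets of vectors, coderivative graphs, moduli or sequences of derivatives. Both countability and measurability are needed to make the definition nontrivial, since there are only continuum many germs.

The next statement shows that (1.2) is covered.

**Proposition 3.2 (normal cones via tests).** *The cones $N(0;\Omega)$ and $N_s(0;\Omega)$ are determined by countably many pointbased tests.*

**Proof.** There are Borel mappings $\pi_i\colon\mathcal F(E)\to E$ such that $\{\pi_i(\Omega)\}$ is a dense subset of $\Omega$ [7, Theorem 12.13]. The inequality defining Fréchet normals need only be checked at these points. Hence $\{(\Omega,w,w^*)\mid w\in\Omega,\ w^*\in\widehat N(w;\Omega)\}$ is Borel.

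For a Borel set $V\subset E^*$, let $\mathcal T_V$ consist of those $\Omega$ that have Fréchet normals in $V$ at points of every neighborhood of $0$. This set is analytic and thus universally measurable [7, Theorem 21.10]. So it is a pointbased test.

Letting $V$ run through a countable base of the norm topology determines $N_s(0;\Omega)$. Letting $V$ run through countable bases of the weak\* metrizable balls $m\mathbb B\subset E^*$, $m\in\mathbb N$, determines $N(0;\Omega)$. △

Let $J_1,J_2,\dots$ enumerate the closed dyadic subintervals of $[0,1]$ of length at most $1/2$. Let $I_k$ be the closed interval concentric with $J_k$ and three times as long.

**Definition 3.3 (dyadic families).** *Given tested sets $\Omega_\omega$, $\omega\subset\mathbb N$, and data $d_\theta$, $\theta\in[0,1]$, let $L(\omega)$ be the set of $\theta$ for which the origin is linearly suboptimal for $(d_\theta,\Omega_\omega)$. These problems form a* DYADIC FAMILY *if:*

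**(D1)** *the mapping $\omega\mapsto\Omega_\omega$ is Borel on $\{0,1\}^{\mathbb N}$, and a finite change of $\omega$ does not change $\Omega_\omega$ near $0$;*

**(D2)** *$\theta\in L(\omega)$ whenever $\theta\in J_k$ for infinitely many $k\in\omega$;*

**(D3)** *$\theta\notin L(\omega)$ whenever $\theta\notin I_k$ for all $k\in\omega$.*

In all problems below, $L(\omega)$ depends only on the germ of $\Omega_\omega$. By (D1), condition (D3) therefore tolerates finitely many exceptional indices.

**Theorem 3.4 (zero-one obstruction).** *For every dyadic family the following hold.*

(i) *The family admits no pointbased characterization.*

(ii) *Every $G_\delta$ subset of $[0,1]$ equals $L(\omega)$ for some $\omega$.*

**Proof.** (i) Choose $\omega$ at random, including each $k$ independently with probability $|J_k|$. For a pointbased test $\mathcal T$, the event $\{\omega\mid\Omega_\omega\in\mathcal T\}$ is measurable for the completed probability and invariant under finite changes. By Kolmogorov's zero-one law it has probability $0$ or $1$. Thus any countable list of tests has constant outcomes on a set $\mathcal G$ of probability one.

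The lengths of the proper dyadic subintervals of each $J_k$ have infinite sum. So, almost surely, every $J_k$ contains a strictly smaller selected interval. Fix $\omega\in\mathcal G$ with this property. It yields a strictly nested sequence of selected intervals, whose common point $\theta$ belongs to $L(\omega)$ by (D2).

This $\theta$ lies in at most four intervals $I_k$ of each length, so $\sum_{k:\,\theta\in I_k}|J_k|<\infty$. By the Borel–Cantelli lemma and (D3), $\theta\notin L(\omega')$ for almost every $\omega'$, and hence for some $\omega'\in\mathcal G$. The sets $\Omega_\omega$ and $\Omega_{\omega'}$ pass the same tests but give different answers for $d_\theta$.

(ii) We use Whitney decompositions. Write the given set as $\bigcap_nU_n$ with decreasing open sets $U_n\subset\mathbb R$. Call $J_k$ *$n$-admissible* if $|J_k|\le2^{-n}$ and $I_k\subset U_n$. Let $\omega_n$ index the maximal $n$-admissible intervals. They cover $U_n\cap[0,1]$.

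Each $\theta$ belongs to only finitely many $I_k$ with $k\in\omega_n$. Otherwise $\theta\in U_n$, and a sufficiently short one of these $J_k$ would have an $n$-admissible parent.

Put $\omega:=\bigcup_n\omega_n$. If $\theta\in\bigcap_nU_n$, then (D2) applies. If $\theta\notin U_m$, then $\theta\notin I_k$ for all $k\in\omega_n$ with $n\ge m$. Hence $\theta\in I_k$ for only finitely many $k\in\omega$, and (D3) applies. △

**Theorem 3.5 (dyadic families in infinite dimensions).** *Every infinite-dimensional space $E$ carries a dyadic family of problems $(\sigma_\theta,\Omega_\omega)$ in which the costs $\sigma_\theta$ are continuous and sublinear and the sets $\Omega_\omega$ are epigraphs of concave Lipschitzian functions.*

**Proof.** By (F1) we may renorm $E$ and write $E=E_0\times\mathbb R$. A normalized basic sequence and the Hahn–Banach theorem give a biorthogonal system $(e_k,e_k^*)_{k\ge0}$ in $E_0$ with $\|e_k\|=1$ and $\sup_k\|e_k^*\|<\infty$. For $k\ge1$ put $m_k:=e_0^*+e_k^*$, and define
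$$H_\omega(v):=\min\Big\{0,\ \inf_{k\in\omega}\big(k^{-1}-\langle m_k,v\rangle\big)\Big\},\qquad\Omega_\omega:=\operatorname{epi}H_\omega,$$
$$\sigma_\theta(v,t):=t+\sup\{\langle m_k,v\rangle\mid\theta\in J_k\}.$$

Any finite number of the functions under the infimum are positive near $0$ and do not affect $H_\omega$ there. An open set meets $\Omega_\omega$ exactly when it contains a point $(v,t)$ with $t>H_\omega(v)$, and this is an open condition on $\omega$. This gives (D1).

Let $k\in\omega$ and $\theta\in J_k$. At $v=2e_k/k$, the $k$th affine function equals $-1/k$ and all the others are nonnegative. These functions are uniformly Lipschitzian, so $H_\omega$ equals the $k$th one nearby. Thus $(2e_k/k,-1/k)$ locally minimizes $(m_k,1)\in\partial\sigma_\theta(0)$ over $\Omega_\omega$. Lemma 2.2(i) gives (D2).

For (D3), we first use Šmulian's argument to show that
$$\widehat\partial H_\omega(v)\subset\{0\}\cup\{-m_k\mid k\in\omega\}.\tag{3.1}$$
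Let $v^*\in\widehat\partial H_\omega(v)$ and $\varepsilon>0$. Choose $\delta>0$ such that
$$H_\omega(v+u)\ge H_\omega(v)+\langle v^*,u\rangle-\varepsilon\delta\quad\text{for }\|u\|\le\delta.$$
Choose one of the defining affine functions $l$, possibly zero, with $l(v)\le H_\omega(v)+\varepsilon\delta$. Since $l\ge H_\omega$, we get $\|\nabla l-v^*\|\le2\varepsilon$. The set on the right of (3.1) is closed, as its points are at mutual distances at least $1$. This proves (3.1).

Now let $\theta\notin I_k$ for all $k\in\omega$. By (3.1), every Fréchet normal $w^*$ to $\Omega_\omega$ is a multiple of $(0,1)$ or of some $(m_k,1)$ with $k\in\omega$. Accordingly, it vanishes at $d=(-e_0,0)$ or at $d=(e_k-e_0,0)$. In both cases $\sigma_\theta(d)=-1$. Hence $\|u^*+w^*\|\ge1/2$ for every subgradient $u^*$ of $\sigma_\theta$, and Lemma 2.1 gives (D3). △

**Corollary 3.6 (set systems).** *Linear subextremality of pairs of closed sets in $X$, with the second set tested, admits a pointbased characterization if and only if $\dim X<\infty$. This remains true if the first set is required to be a convex cone with nonempty interior.*

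**Proof.** In finite dimensions, (F1) reduces to $N(0;\Omega_1)\cap(-N(0;\Omega_2))\ne\{0\}$, and Proposition 3.2 applies. Otherwise write $X=E\times\mathbb R$ and apply Theorems 3.4 and 3.5 to $\operatorname{epi}\sigma_\theta$ and $\Omega_\omega\times\{0\}$. △

## 4 Pointbased Characterizations for General MPECs

Consider (1.1), where $f\colon X\times Y\to Z$ is $C^1$ with $f(0,0)=0$, and $Q\colon Y\rightrightarrows Z$ has closed graph with $0\in Q(0)$. Put
$$\Lambda(x,y):=\big(y,\,-\nabla f(0,0)(x,y)\big).$$
The Fredholm qualification condition of [11] reads $\ker\Lambda^*\cap N(0;\operatorname{gph}Q)=\{0\}$.

**Theorem 4.1 (existence of pointbased characterizations).** *Fix a nonzero bounded linear operator $A\colon X\to Z$, and consider all such MPECs with $\nabla_xf(0,0)=A$.*

(i) *For $C^1$ costs, a pointbased characterization exists if and only if $A$ is surjective. In that case linear suboptimality is equivalent to*
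$$-\nabla\varphi(0)\in\Lambda^*N_s(0;\operatorname{gph}Q).\tag{4.1}$$

(ii) *For Lipschitzian costs, a pointbased characterization exists if and only if $A$ is surjective and $\dim(Y\times Z)<\infty$. In that case linear suboptimality is equivalent to*
$$0\in\partial_s\varphi(0)+\Lambda^*N(0;\operatorname{gph}Q).\tag{4.2}$$

*Each nonexistence assertion is witnessed by a dyadic family, with a linear cost in* (i) *and sublinear costs in* (ii)*. In these families the bases are polynomials of degree at most two, the graphs of the fields are linearly isomorphic to Lipschitzian epigraphs, and the Fredholm qualification condition holds.*

For finite-dimensional $X$, condition (4.2) is (1.2). The next lemma handles all nonsurjective operators, including those with dense range. From now on, $s_k:=4^{-k}$.

**Lemma 4.2 (separating tubes).** *Let $A\colon X\to Z$ be nonzero and not surjective. Choose $e\in X$, $a:=Ae$ and $a^*\in Z^*$ with $\|a\|=\|a^*\|=\langle a^*,a\rangle=1$, and put $\ell:=A^*a^*$. There are a unit vector $b\in\ker a^*$ and radii $r_k\in(0,s_k/4]$ such that*
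$$F_\theta(x):=Ax+\theta\,\ell(x)^2b,\qquad\Gamma_k:=\{s_ka+\tau s_k^2b\mid\tau\in J_k\},\qquad T_k:=\Gamma_k+r_k\mathbb B$$
*satisfy, for all $\theta\in[0,1]$,*
$$\theta\in J_k\ \Longrightarrow\ F_\theta(s_ke)\in\Gamma_k,\qquad\theta\notin I_k\ \Longrightarrow\ F_\theta(\mathbb B)\cap T_k=\emptyset.$$
*The tubes $T_k$ are pairwise disjoint, do not contain $0$, and shrink to $0$.*

**Proof.** Let $C$ be the closure of $A((1+\|e\|)\mathbb B)$. By the proof of the open mapping theorem, $C$ has empty interior. Baire's theorem shows that the linear subspace $\bigcup_nnC$ is proper. It contains $a$, so some unit vector $b\in\ker a^*$ lies outside it. Choose $r_k\in(0,s_k/4]$ with
$$2r_k<\operatorname{dist}\big(|J_k|s_k^2b,\ C\big).$$

The first implication is immediate. For the second, suppose that $F_\theta(x)=s_ka+\tau s_k^2b+z$ with $\|x\|\le1$, $\tau\in J_k$ and $\|z\|\le r_k$. Applying $a^*$ gives $|\ell(x)-s_k|\le r_k$, and so $|\ell(x)^2-s_k^2|\le r_k$. Hence
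$$(\theta-\tau)s_k^2b=A(s_ke-x)+z+\theta\big(s_k^2-\ell(x)^2\big)b$$
is within $2r_k$ of $C$. The function $t\mapsto\operatorname{dist}(tb,C)$ is convex and even, so it is nondecreasing in $|t|$. Thus $|\theta-\tau|<|J_k|$ and $\theta\in I_k$.

Finally, $T_k\subset2s_k\mathbb B$, and $a^*$ maps $T_k$ into $[3s_k/4,5s_k/4]$. This gives the last assertion. △

**Proof of Theorem 4.1.** *Existence.* Let $A$ be surjective. The feasible set is $\Psi^{-1}(\operatorname{gph}Q)$ with $\Psi(x,y):=(y,-f(x,y))$, and $\nabla\Psi(0)=\Lambda$ is surjective. Therefore the operators $\nabla\Psi(w)^*$ are uniformly bounded below near $0$. By the Lyusternik–Graves theorem, $\Psi$ maps neighborhoods of $0$ onto neighborhoods of $0$.

By (F2), Lemma 2.1 and the continuity of $\nabla\Psi$, linear suboptimality is equivalent to the existence of $u_n\to0$, $q_n\to0$ in $\operatorname{gph}Q$, and bounded sequences satisfying
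$$u_n^*\in\widehat\partial\varphi(u_n),\qquad q_n^*\in\widehat N(q_n;\operatorname{gph}Q),\qquad\|u_n^*+\Lambda^*q_n^*\|\to0.\tag{4.3}$$
If $\varphi$ is $C^1$, then $u_n^*\to\nabla\varphi(0)$. Hence $(q_n^*)$ is Cauchy and (4.1) follows. If $\dim(Y\times Z)<\infty$, then a subsequence of $(q_n^*)$ converges. The corresponding $u_n^*$ converge in norm, and (4.2) follows. Conversely, each of (4.1) and (4.2) provides sequences as in (4.3). Proposition 3.2 completes this part.

For nonexistence it suffices, by Theorem 3.4, to construct dyadic families. After the substitution $x\mapsto-x$ we may use bases with $\nabla_xf(0,0)=-A$.

*Nonexistence when $A$ is surjective and $\dim(Y\times Z)=\infty$.* Apply Theorem 3.5 in $E=Y\times Z$. Put $f(x,y):=-Ax$, $\operatorname{gph}Q_\omega:=\Omega_\omega$ and $\varphi_\theta:=\sigma_\theta\circ\Lambda$. All subgradients of $\varphi_\theta$ lie in $\partial\varphi_\theta(0)=\Lambda^*\partial\sigma_\theta(0)$. Since $\Lambda^*$ is bounded below, (4.3) is equivalent to the criterion of Lemma 2.1 for $(\sigma_\theta,\Omega_\omega)$. So the family is dyadic. The qualification condition holds because $\Lambda^*$ is injective.

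*Nonexistence when $A$ is not surjective.* Use Lemma 4.2, and fix $y^*\in Y^*$ and $y_0\in Y$ with $\langle y^*,y_0\rangle=1$. Define
$$H_\omega(z):=-\sum_{k\in\omega}\max\{0,\ r_k-\operatorname{dist}(z,\Gamma_k)\},\qquad Q_\omega(y):=\{z\mid H_\omega(z)\le\langle y^*,y\rangle\},$$
$$f_\theta(x,y):=-F_\theta(x),\qquad\varphi(x,y):=\ell(x)+\langle y^*,y\rangle.$$
The summands have disjoint supports, so $H_\omega$ is $1$-Lipschitzian. Basic normals to $\operatorname{gph}Q_\omega$ have the form $(-\lambda y^*,z^*)$ with $\|z^*\|\le\lambda$, which gives the qualification condition.

Each value $H_\omega(z)$ is continuous in $\omega$, and each tube misses a neighborhood of $0$. Thus (D1) follows as in Theorem 3.5.

On the feasible set we have $\varphi(x,y)\ge\langle a^*,z\rangle+H_\omega(z)$ with $z=F_\theta(x)$. For $k\in\omega$, the right-hand side is at least $s_k-r_k$ on $T_k$, with equality on $\Gamma_k$. If $\theta\in J_k$, then $(s_ke,-r_ky_0)$ is therefore a local minimizer. Lemma 2.2(i) gives (D2).

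If $\theta\notin I_k$ for all $k\in\omega$, then the feasible set coincides near $0$ with the half-space $\{\langle y^*,y\rangle\ge0\}$. Lemma 2.2(ii), applied along the direction $(-e,0)$, gives (D3). △

## 5 MPECs with Subdifferential Structures

We now show that the obstruction persists for uniquely solvable convex lower-level problems. In this section all spaces are Hilbert. Let $\mathcal C(W)$ be the class of strongly convex functions $\psi$ on $W$ that have a Lipschitzian gradient and satisfy $\nabla\psi(0)=0$. This class is preserved by Fenchel conjugation, and $\nabla\psi^*=(\nabla\psi)^{-1}$.

**Lemma 5.1 (localized quadratic perturbations).** *Let $\Gamma_k\subset W$ be compact segments or points whose tubes $T_k=\Gamma_k+r_k\mathbb B$ are pairwise disjoint, do not contain $0$, and shrink to $0$. Let $p_k\in\Gamma_k$, $m_k\perp(\Gamma_k-p_k)$ and $\|m_k\|^2\le2$. Then there are $C^1$ functions $h_k$ supported in $\operatorname{int}T_k$ such that:*

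(a) *$h_k(v)=-\frac12\langle m_k,v-p_k\rangle^2$ near $\Gamma_k$;*

(b) *if $\Gamma_k$ is a point, then $h_k$ is smooth and $\|\nabla^2h_k(v)d\|\le\|d\|/4$ for all $v$ and all $d\perp m_k$;*

(c) *for every $\omega$, the function $h_\omega:=\sum_{k\in\omega}h_k$ has the $6$-Lipschitzian gradient $\sum_{k\in\omega}\nabla h_k$.*

**Proof.** We use a logarithmic cutoff. Take a smooth $\zeta\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi(\rho):=\zeta(\delta\log\rho)$ and $\chi(0):=1$. For small $\delta>0$ we have $|\rho\chi'(\rho)|\le1/20$ and $|\rho^2\chi''(\rho)|\le1/20$.

The function $\beta_k(u):=-\frac12\langle m_k,u\rangle^2\chi(\|u\|)$ is smooth, and the product rule gives
$$\big\|\nabla^2\beta_k(u)+\chi(\|u\|)\,m_k\otimes m_k\big\|\le\Big(2+\frac12\Big)\frac{\|m_k\|^2}{20}\le\frac14.\tag{5.1}$$
In particular, $\nabla\beta_k$ is $3$-Lipschitzian.

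Let $R_kv:=v-\Pi_{\Gamma_k}(v)$, where $\Pi$ denotes the metric projection, and set
$$h_k(v):=-\tfrac12\langle m_k,v-p_k\rangle^2\,\chi\big(\|R_kv\|/r_k\big).$$
We have $\langle m_k,v-p_k\rangle=\langle m_k,R_kv\rangle$, and the gradient of $\frac12\|R_kv\|^2$ is $R_kv$. Differentiation yields $\nabla h_k(v)=r_k\nabla\beta_k(R_kv/r_k)$. Since $R_k$ is nonexpansive, $\nabla h_k$ is $3$-Lipschitzian. It is also bounded by $3r_k$.

Assertion (a) is clear, and (b) follows from (5.1). The supports are disjoint and $r_k\to0$, so both series in (c) converge uniformly. At any two given points at most two terms are nonzero, which gives the constant $6$. △

With these functions we put
$$\Phi_\omega:=\tfrac12\|\cdot\|^2+\tfrac1{12}h_\omega\in\mathcal C(W).$$
For each $v$, the vector $\nabla\Phi_\omega(v)$ depends on at most one coordinate of $\omega$. Hence the graphs of $\nabla\Phi_\omega$ and of $\nabla\Phi_\omega^*$ satisfy (D1).

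**Theorem 5.2 (strongly convex potentials).** *Let $X$ and $Y=Z$ be Hilbert spaces, and let $A\ne0$. Both equivalences of Theorem 4.1 remain valid when the fields are restricted to $Q=\nabla\psi$ with $\psi\in\mathcal C(Y)$. Linear costs suffice for nonexistence in* (i)*, and sublinear costs suffice in* (ii)*.*

**Proof.** Only nonexistence needs proof. We use $\psi_\omega=\Phi_\omega^*$ and bases $f(x,y)=-F(x)$, so that the constraint becomes
$$y=v+\tfrac1{12}\nabla h_\omega(v),\qquad v=F(x).\tag{5.2}$$

*Case 1: $A$ is not surjective.* Take $F=F_\theta$ and the tubes of Lemma 4.2, where now $a^*=a$. Put $m_k:=a$. On the feasible set, the linear cost $\varphi(x,y):=12\langle a,y\rangle-11\ell(x)$ equals
$$j(x)=\langle a,\ v+\nabla h_\omega(v)\rangle,\qquad v=F_\theta(x).\tag{5.3}$$
If $k\in\omega$ and $\theta\in J_k$, then $j\equiv s_k$ near $s_ke$ by Lemma 5.1(a). If $\theta\notin I_k$ for all $k\in\omega$, then $j=\ell$ on $\mathbb B$, and $j$ decreases at unit rate along $-e$. Lemma 2.2 gives (D2) and (D3).

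*Case 2: $A$ is surjective and $\dim Y=\infty$.* Let $A^+$ be a bounded right inverse of $A$, and let $a,e_1,e_2,\dots$ be orthonormal in $Y$. Take $F=A$, $\Gamma_k:=\{s_ka\}$, $r_k:=s_k/4$ and $m_k:=a+e_k$. Define
$$\varphi_\theta(x,y):=12\langle a,y-Ax\rangle+\sup\{\langle m_l,Ax\rangle\mid\theta\in J_l\}.$$
Let $k\in\omega$ and $\theta\in J_k$. The functional $12\langle a,y-Ax\rangle+\langle m_k,Ax\rangle$ belongs to $\partial\varphi_\theta(0)$. By (5.2) and Lemma 5.1(a), it is constant on feasible points with $x$ near $s_kA^+a$. This gives (D2).

Suppose that $\theta\notin I_k$ for all $k\in\omega$. Take a feasible point $w=(x,y)$ and put $v=Ax$.

- If $v\in T_k$ with $k\in\omega$, put $d:=e_k-a$, which is orthogonal to $m_k$.
- Otherwise put $d:=-a$. Then $\nabla h_\omega(v+td)=0$ for small $t\ge0$. This includes $v=0$, because the tubes lie in $\{\langle a,\cdot\rangle>0\}$.

Using Lemma 5.1(b) in the first case, we obtain in both cases
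$$\|\nabla h_\omega(v+td)-\nabla h_\omega(v)\|\le t/2\quad\text{for small }t>0.$$
Moreover, $\langle m_l,d\rangle=-1$ whenever $\theta\in J_l$, since such $l$ do not belong to $\omega$. The feasible point $w'$ over $x+tA^+d$ thus satisfies $\varphi_\theta(w'-w)\le-t/2$ and $\|w'-w\|\le Ct$, with $C$ independent of $w$. Lemma 2.2(ii) gives (D3). △

Next we turn to the two composite forms of [11]. Here $\nabla_xf=-I$ is surjective, the tested set is $\operatorname{gph}\nabla\psi$, and $g$ belongs to the remaining data.

**Theorem 5.3 (composite potentials and composite fields).** *Let $Y,W$ be finite-dimensional, and let $A\colon Y\to W$ be a nonzero linear operator. Consider MPECs with Lipschitzian costs and one of the constraints*
$$x=\nabla(\psi\circ g)(y),\qquad x=\nabla\psi(g(y)),$$
*where $\psi\in\mathcal C(W)$, $g\in C^2$, $g(0)=0$ and $\nabla g(0)=A$. Each of these two classes admits a pointbased characterization if and only if $A$ is surjective.*

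**Proof.** For surjective $A$, Theorems 5.1 and 5.3 of [11] give criteria in which $\psi$ enters only through $D^*(\nabla\psi)(0,0)$. So Proposition 3.2 applies.

Otherwise take $g=F_\theta$ and $\psi=\Phi_\omega$ from Case 1 above. The second constraint is (5.2) with $x$ and $y$ interchanged, so it gives a dyadic family.

For the first constraint use the cost $12\langle e,x\rangle-11\ell(y)$. Since $\nabla F_\theta(y)e=a+2\theta\ell(y)b$, the reduced cost is
$$j(y)+24\,\theta\,\ell(y)\,\big\langle b,\nabla\Phi_\omega(F_\theta(y))\big\rangle$$
with $j$ from (5.3). The last term is a product of locally Lipschitzian functions vanishing at $0$. It therefore has strict derivative zero there and does not affect the basic subdifferential. By Lemma 2.2(iii), the sets $L(\omega)$ are the same as for the second constraint. △

The remaining examples use the planar tubes
$$\Gamma_k:=\{s_k(1,\tau)\mid\tau\in J_k\},\qquad T_k:=\Gamma_k+r_k\mathbb B,\qquad r_k:=s_k|J_k|/4.\tag{5.4}$$
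They are pairwise disjoint, do not contain $0$, and shrink to $0$. If the line $\mathbb R(1,\theta)$ with $\theta\in[0,1]$ meets $T_k$, then $|\theta-\tau|s_k\le2r_k$ for some $\tau\in J_k$. Hence $\theta\in I_k$.

Let $\mathcal K$ be the class of sets $K\subset\mathbb R^4$ that contain $0$ and are given by two convex $C^\infty$ inequalities with everywhere linearly independent gradients. For $x\in\mathbb R^2$ and $y\in\mathbb R^4$ consider
$$\text{minimize }x_2-y_3\quad\text{subject to}\quad y=\Pi_K\big(x_1,\ \theta x_1,\ x_2,\ (1+\theta^2)x_1^2\big).\tag{5.5}$$
This is (1.1) with a quadratic base and $Q=N(\cdot\,;K)$. It satisfies all assumptions of [11, Theorem 5.1] except the surjectivity of $\nabla_xf$.

**Theorem 5.4 (smooth lower-level programs).** *The MPECs* (5.5) *with $K\in\mathcal K$ and $\theta\in[0,1]$ admit no pointbased characterization. As $K$ ranges over $\mathcal K$, the sets*
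$$\{\theta\in[0,1]\mid\text{the origin is linearly suboptimal for (5.5)}\}$$
*are exactly the $G_\delta$ subsets of $[0,1]$.*

**Proof.** With the tubes (5.4), choose $C^\infty$ functions $P_k\ge0$ supported in $T_k$ and positive on $\Gamma_k$. Scale them so that their derivatives of orders $0,\dots,k+2$ have norm at most $2^{-k}$. Then $P_\omega:=\sum_{k\in\omega}P_k$ is $C^\infty$ with $\|\nabla^2P_\omega\|\le1$. Writing $w=(y_1,y_2)$, we get
$$K_\omega:=\big\{y\ \big|\ \|w\|^2-P_\omega(w)\pm y_3-y_4\le0\big\}\in\mathcal K.$$

These sets depend continuously on $\omega$ in the Hausdorff distance, so $\Pi_{K_\omega}(v)$ is continuous in $\omega$ for each $v$. The graph of $N(\cdot\,;K_\omega)$ consists of the pairs $(\Pi_{K_\omega}(v),v-\Pi_{K_\omega}(v))$. Its germ is determined by that of $K_\omega$. This gives (D1).

Let $k\in\omega$ and $\theta\in J_k$. For $x$ near $(s_k,0)$, the point being projected in (5.5) lies in $K_\omega$. Hence the reduced cost vanishes near $(s_k,0)$, and (D2) follows.

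Now let $\theta\notin I_k$ for all $k\in\omega$. Then $P_\omega$ vanishes on $\mathbb R(1,\theta)$, and so does its gradient because $P_\omega\ge0$. Put $w_0:=x_1(1,\theta)$, and let $\lambda\ge0$ be the unique solution of
$$2\lambda+\|w_0\|^2\big(1-(1+2\lambda)^{-2}\big)=|x_2|.\tag{5.6}$$
Since $\lambda\le|x_2|/2$, the point
$$y=\Big(\frac{w_0}{1+2\lambda},\ \ x_2-\lambda\operatorname{sign}x_2,\ \ \|w_0\|^2+\lambda\Big)$$
satisfies $\|w\|^2+|y_3|=y_4$. Furthermore,
$$(w_0,\ x_2,\ \|w_0\|^2)-y=\lambda\,(2w,\ \operatorname{sign}x_2,\ -1)\in N(y;K_\omega).$$
So $y$ is the projection in (5.5), and the reduced cost is $\lambda\operatorname{sign}x_2$. For $\|w_0\|\le1/2$, the left-hand side of (5.6) has derivative in $[2,3]$ with respect to $\lambda$. The reduced cost therefore increases in $x_2$ at rate at least $1/3$. Lemma 2.2(ii) gives (D3).

By Theorem 3.4, it remains to show that every $K\in\mathcal K$ produces a $G_\delta$ set. The reduced cost $j_\theta(x)$ is jointly continuous and locally Lipschitzian in $x$. We claim that $0\in\partial j_\theta(0)$ if and only if for every $n$ there are $\|x\|<1/n$ and $r\in(0,1/n)$ with
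$$\min_{x+r\mathbb B}j_\theta>j_\theta(x)-r/n.\tag{5.7}$$
Indeed, a Fréchet subgradient of norm less than $1/n$ at $x$ gives (5.7) for small $r$. Conversely, under (5.7) the function $j_\theta+\|\cdot-x\|^2/(nr)$ attains its minimum over $x+r\mathbb B$ at an interior point. At that point $j_\theta$ has a Fréchet subgradient of norm at most $2/n$.

For fixed $x$ and $r$, condition (5.7) is open in $\theta$. Lemma 2.2(iii) completes the proof. △

The next consequence needs no assumption on how a criterion depends on the field.

**Corollary 5.5 (no exact multiplier rule).** *There is $K\in\mathcal K$ such that the origin is linearly suboptimal for* (5.5) *exactly when $\theta\in[0,1]$ is irrational. For this $K$, there is no closed set $C\subset[0,1]\times\mathbb R^N$, for any $N$, such that linear suboptimality is equivalent to the existence of $z$ with $(\theta,z)\in C$.*

**Proof.** The irrationals of $[0,1]$ form a $G_\delta$ set. By Baire's theorem they do not form an $F_\sigma$ set, whereas the projection of $C$ does. △

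In particular, no closed set can replace the graph of $D^*Q$ in (1.2) so as to make that condition exact for this family.

Finally, recall from [10, 11] that the origin is *linearly subminimal* for $(\varphi,\Omega)$ if
$$\limsup_{\Omega\ni w\to0,\ r\downarrow0}\ \ \inf_{w'\in\Omega\cap(w+r\mathbb B)}\frac{\varphi(w')-\varphi(w)}{r}=0.\tag{5.8}$$
The criteria for (5.8) in [10] that treat $\varphi$ and $\Omega$ separately require regularity. This motivated the passage to linear suboptimality in [11]. The last theorem shows that no pointbased construction could have made that passage unnecessary.

**Theorem 5.6 (linear subminimality).** *Consider MPECs in $\mathbb R^2\times\mathbb R^2$ with polyhedral sublinear costs and the constraint $x=\nabla\psi(y)$, where $\psi\in\mathcal C(\mathbb R^2)$. This class admits a pointbased characterization of linear suboptimality, but none of linear subminimality.*

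**Proof.** The first assertion follows from Theorem 4.1(ii). For the second, note that the proof of Theorem 3.4 applies to any local property satisfying (D1)–(D3).

Apply Lemma 5.1 to the tubes (5.4) with $m_k=a:=(1,0)$. Take $\psi_\omega:=\Phi_\omega^*$ and
$$\varphi_\theta(x,y):=12y_1-11x_1+7|x_2-\theta x_1|.$$
The reduced cost is
$$j(x)=x_1+\langle a,\nabla h_\omega(x)\rangle+7|x_2-\theta x_1|.$$
For $k\in\omega$, the first two terms have constant sum near $\Gamma_k$. If $\theta\in J_k$, then $s_k(1,\theta)$ is therefore a local minimizer of $j$. Local minimizers tending to $0$ imply (5.8), and this gives (D2).

Let $\theta\notin I_k$ for all $k\in\omega$. Starting from any $x$, move vertically to the line $\mathbb R(1,\theta)$, and then along this line with $x_1$ decreasing. On the first part $j$ decreases at rate at least $7-6=1$ per unit length. On the second part $j=x_1$, so the rate is at least $1/\sqrt2$.

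The mapping $\nabla\Phi_\omega$ is $3/2$-Lipschitzian, so lifting this path to the feasible set multiplies lengths by at most $5/2$. Hence the infimum in (5.8) is at most $-1/4$ for all feasible $w$ and all $r>0$. This gives (D3). △
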